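\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ew}{\mathbb{E}_\omega}
\newcommand{\Pw}{\mathbb{P}_\omega}
\newcommand{\lb}{\bar\lambda}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\equaldist}{\stackrel{d}{=}}
\newcommand{\head}[1]{\vspace{2mm}\noindent\textbf{\boldmath #1}}

\begin{document}
\title{Capacity and queue lengths at unsignalized intersections with stationary ergodic priority traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an intersection at which independent, identically distributed drivers arrive on a minor road as a Poisson process and wait for sufficiently long gaps on a major road. How many of them can be served, and how long is their queue? The answers known to us rely on a renewal or Markov structure of the major stream. Here that stream is only assumed to be stationary and ergodic. There are two main results. The first covers constant, resampled and driver-specific critical headways, with or without impatience, provided each driver's headways are bounded away from zero. The capacity is positive if and only if the service time of a lone driver has a finite mean \emph{conditionally on the major stream}. Below capacity, the queue length has a finite conditional moment of order $r$ if and only if that service time has one of order $r+1$. The second result is an exact capacity formula for driver-specific headways, without impatience and with a constant follow-up time. It comes from a recursion that solves the saturated minor road for every deterministic sequence of gaps. For driver-specific headways we also prove that the capacity is at most twice the harmonic mean of the capacities of the driver types, that this factor is sharp, and that dependence between gaps alone can reduce the capacity to zero.
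\end{abstract}

\section{Introduction}
At a priority intersection, the first driver on the minor road waits until the time to the next major-road car is at least his \emph{critical headway} $T$. The basic problem is to determine, for a given pattern of major-road traffic, which minor-road arrival rates can be sustained and how large the queue becomes.

Abhishek, Mandjes, Boon and N\'u\~nez-Queija \cite{source} treat this problem for a Poisson major stream of rate $q$. The minor road is then an M/G/1 queue, whose capacity is the reciprocal of the mean service time $\E[Y]$. They stress that drivers who each keep their own value of $T$ can have a drastic effect. The capacity vanishes if $\E[e^{qT}]=\infty$, and the mean queue length can be infinite while the capacity is positive.

Real gaps are dependent, because of upstream signals, platoons and slow changes in demand. This removes the M/G/1 structure. The moments at which drivers reach the stop line are selected by the traffic itself, so that averaging service times over time gives the wrong capacity, as pointed out in \cite{platoon}. Classical work deals with independent gaps, or independent gaps and blocks \cite{tanner,catchpole,heidemann}. Finite-state Markov modulation is analyzed in \cite{platoon,semimarkov}. Merging times shorter than the critical headway are treated in \cite{general}, for Poisson traffic and under a restriction on the reuse of gaps. A parallel literature concerns tasks that restart after a failure. It covers independent \cite{restart}, Markov renewal \cite{alt} and inhomogeneous Poisson \cite{ain} failures. Sodre \cite{sodre} allows a stationary sequence of tasks, but gives each task its own independent, identically distributed failure times, so that the selection effect does not arise in his restart model.

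In this paper the major stream is an arbitrary stationary ergodic point process of finite rate. No independence or mixing is assumed. We make two main contributions.

First, we determine when the capacity is positive and when the queue length has finite moments given the major stream (Theorem~\ref{thm:main}). The conditions involve only a lone driver, whose service time must be averaged over the driver population but \emph{not} over the traffic. This holds for the three behaviors of \cite{source}, impatience included, as long as each driver's headways are bounded away from zero. The moment statement is a counterpart of the Kiefer--Wolfowitz theorem for the GI/G/1 queue \cite{kw}.

Second, we find the exact capacity for drivers who keep their own critical headway, in the standard setting of a constant follow-up time (Theorem~\ref{thm:exact}). Split any finite sequence of crossing opportunities at the best one, and let $p$ be the fraction of drivers who would reject it. If $N$ is one plus the mean number of crossings, and $N'$ and $N''$ are the same quantities for the two parts, then
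\[
N=N'+N''-pN'N''.
\]
This identity yields the capacity under every stationary ergodic stream. It also shows that a general upper bound, twice the harmonic mean of the capacities of the driver types (Theorem~\ref{thm:two}), cannot be improved.

Section~\ref{sect:model} sets up the model. Section~\ref{sect:analysis} deals with stability and queue lengths, and Section~\ref{sect:capacity} with the value of the capacity. Examples follow in Section~\ref{sect:examples}, and Section~\ref{sect:conclusions} lists what remains open.

\section{Preliminaries}\label{sect:model}
\head{The two streams:} Major-road cars pass at times $\dots<t_0\le 0<t_1<\dots$. These form a stationary ergodic point process $\omega$ of rate $q\in(0,\infty)$. A periodic pattern with a uniform random phase is one example. We write $\theta_t$ for the time shift, $G_j=t_{j+1}-t_j$ for the gaps, and $G$ for a typical gap, that is, a gap under the Palm distribution. Under that distribution the sequence $(G_j)$ is stationary and ergodic, and it has the same null sets as under $\PP$. The symbols $\Pw$ and $\Ew$ denote probability and expectation given $\omega$.

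Minor-road cars arrive as a Poisson process of rate $\lambda>0$ and are served in order of arrival. The drivers are independent and identically distributed. Drivers, arrivals and $\omega$ are mutually independent.

\head{Driver behavior:} A driver who reaches the stop line at time $x$ first examines the \emph{lag}, which is the time until the first major car at or after $x$. He then examines the successive gaps. His $k$-th attempt succeeds if the available time is at least $T_k$. We use the classification of \cite{source}.
\begin{itemize}
\item[B$_1$] All drivers have the same deterministic sequence $T_1\ge T_2\ge\dots$.
\item[B$_2$] The $T_k$ are independent, and stochastically nonincreasing in $k$.
\item[B$_3$] Each driver has his own random sequence $T_1\ge T_2\ge\dots$.
\end{itemize}
\emph{Without impatience} means that $T_k=T$ for all $k$ in B$_1$ and B$_3$, and that the $T_k$ have a common distribution in B$_2$. Throughout we assume that $\inf_kT_k>0$ almost surely (a.s.). The infimum may depend on the driver, so an exponential $T$ is allowed in B$_3$, though not in B$_2$.

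A driver who succeeds at attempt $k$ occupies the stop line for some time and then releases it to his successor. We consider two occupation rules.
\begin{itemize}
\item[O$_1$] The occupation time is $T_k$, as in \cite{source}.
\item[O$_2$] The occupation time is a constant follow-up time $\Delta>0$, and $T_k\ge\Delta$ for all $k$.
\end{itemize}

\head{The service kernel:} Let $K(x,y)$ be the $\Pw$-probability that a driver who reaches the stop line at $x$ has not released it by time $y$. In particular $K(0,t)=\Pw(Y>t)$, where $Y\le\infty$ is the service time of a lone driver arriving at time $0$. Section~\ref{sect:analysis} uses only the following properties.
\begin{itemize}
\item[K1] $K(x,y)$ is nondecreasing and left-continuous in $x$, and nonincreasing and right-continuous in $y$.
\item[K2] Replacing $\omega$ by $\theta_t\omega$ changes $K(x,y)$ into $K(x+t,y+t)$.
\item[K3] $K(x,x)=1$, and $K(x,x+\delta)\ge\kappa$ for some constants $\delta,\kappa>0$.
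\end{itemize}
K2 and the statements about $y$ are immediate, and K3 follows from $\inf_kT_k>0$. For the statements about $x$, write
\[
K(x,y)=\Pw(T_k>g_k\text{ for all }k).
\]
Under O$_1$, $g_k$ is the length of the part of the $k$-th examined interval that lies before $y$. Under O$_2$, it is the full length of that interval if the interval starts by time $y-\Delta$, and zero otherwise. Decreasing $x$ can only add intervals, increase the usable lengths and raise the attempt numbers. Each of these changes can only lower $K$. As $x'\uparrow x$, the attempt numbers eventually agree with those for $x$, and $g_1$ decreases to its value at $x$. This gives left-continuity.

For an ergodic flow on a standard probability space, $\theta_t$ is ergodic for all but countably many $t$ \cite{pughshub}. Since $\delta$ may be decreased, we can and do choose the time unit in the proofs so that $\delta=1$ and $\theta_L$ is ergodic for every integer $L\ge1$.

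For $U$ uniform on $(0,1)$, put
\begin{align*}
\Phi_U(x)&=\inf\{y:K(x,y)\le U\},\\
\Psi_U(y)&=\sup\{x:K(x,y)\le U\},
\end{align*}
with $\Phi_U(\infty)=\infty$ and $\Psi_U(-\infty)=-\infty$. Then $\Phi_U(x)$ has the distribution of the release time. It is nondecreasing in $x$ and nonincreasing in $U$. By K1,
\begin{equation}\label{galois}
\Phi_U(x)\le y\iff x\le\Psi_U(y).
\end{equation}
A driver's headways are independent of the time at which he reaches the stop line. We may therefore represent the drivers by independent copies $\Phi_1,\Phi_2,\dots$ of $\Phi_U$.

\head{The saturated road:} Suppose that infinitely many cars are waiting at time $x$. Successive drivers then reach the stop line at the \emph{epochs} $X_0=x$ and $X_n=\Phi_n(X_{n-1})$. Unless stated otherwise, $x=0$. For $y\ge x$, define
\begin{align*}
S(x,y)&=\#\{n\ge1:X_n\le y\},\\
N(x,y)&=1+\Ew[S(x,y)].
\end{align*}
By K3, the number of epochs in a unit interval is stochastically bounded by a geometric variable with mean $1/\kappa$. Monotonicity of the $\Phi_n$ shows that $N(x,y)$ is nonincreasing in $x$. The Markov property at the first epoch after $y$ then gives $N(x,z)\le N(x,y)+N(y,z)$. Hence
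\begin{equation}\label{capdef}
\lb:=\lim_{t\to\infty}\frac{\E[N(0,t)]}{t}=\inf_{t>0}\frac{\E[N(0,t)]}{t}
\end{equation}
exists and is finite. We call it the \emph{capacity}, a name justified by Theorem~\ref{thm:main}.

Let $\mu$ be the mean measure of the epochs under $\Pw$. Since the events $\{X_n\le y<X_{n+1}\}$ are disjoint,
\begin{equation}\label{lastexit}
\int_{[0,y]}K(x,y)\,\mu(dx)\le1,\qquad y\ge0.
\end{equation}

\section{Analysis of stability and queue lengths}\label{sect:analysis}
Following Loynes \cite{loynes}, let $Q_t$ be the number of minor-road cars present at time $0$ when the road is empty at time $-t$. If each car keeps its own map $\Phi$, then $Q_t$ increases with $t$ to a limit $Q\le\infty$, the steady-state queue length.

\begin{theorem}\label{thm:main}
Let the major stream be stationary and ergodic. Let the drivers follow B$_1$, B$_2$ or B$_3$, with or without impatience, with $\inf_kT_k>0$ a.s., under either occupation rule.
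\begin{enumerate}
\item[(i)] $S(0,t)/t\to\lb$ a.s. Moreover, $Q<\infty$ a.s.\ if $\lambda<\lb$, and $Q=\infty$ a.s.\ if $\lambda>\lb$.
\item[(ii)] $\lb>0$ if and only if $\Ew[Y]<\infty$ a.s.
\item[(iii)] If $\lambda<\lb$ and $r>0$, then $\Ew[Q^r]$ and $\Ew[Y^{r+1}]$ are either both a.s.\ finite or both a.s.\ infinite.
\end{enumerate}
\end{theorem}

Part (i) is a saturation rule in the spirit of \cite{baccellifoss}. The main content lies in (ii) and (iii), where the conditioning on $\omega$ matters. For instance, take a constant $T$, and let single gaps longer than $T$ alternate with platoons of gaps shorter than $T$. Let the platoon durations be independent, with a common law of finite mean and infinite variance. The elapsed and residual platoon times have infinite means, so $\E[Y]=\E[Q]=\infty$. Yet the capacity is positive, and below capacity all conditional moments of $Q$ are finite.

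The proof takes four lemmas. The first expresses $Q$ through a saturated road run backwards in time. The kernel $K^*(x,y)=K(-y,-x)$ satisfies K1--K3 for the reversed flow. Its epochs are
\[
X_n^*=-\Psi_n\circ\dots\circ\Psi_1(0).
\]

\begin{lemma}\label{lem:queue}
The kernels $K$ and $K^*$ have the same capacity. Under $\Pw$,
\begin{equation}\label{queue}
Q\equaldist\sup_{n\ge1}\big(A(X_n^*)-n+1\big),
\end{equation}
where $A$ is a Poisson process of rate $\lambda$, independent of $X^*$.
\end{lemma}
\begin{IEEEproof}
By \eqref{galois}, $X_n^*\le t$ is equivalent to $\Phi_1\circ\dots\circ\Phi_n(-t)\le0$. The maps are exchangeable, so $S^*(0,t)\equaldist S(-t,0)$. Stationarity gives the first claim.

Number the arrivals in $(-t,0]$ backwards, as $a_1>\dots>a_m$, and let $A(s)$ count the arrivals in $(-s,0]$. By monotonicity, car $k$ releases the stop line at time
\[
\max_{k\le j\le m}\Phi_k\circ\dots\circ\Phi_j(a_j).
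\]
We have $Q_t\le k$ exactly when car $k+1$ does not exist or has left by time $0$. By \eqref{galois}, this means that
\[
a_{k+n}\le\Psi_{k+n}\circ\dots\circ\Psi_{k+1}(0),\qquad 1\le n\le m-k.
\]
The right-hand sides are independent of the arrivals and have the joint law of $(-X_n^*)$. Thus
\[
\Pw(Q_t\le k)=\Pw\big(A(X_n^*\wedge t)<k+n\text{ for all }n\ge1\big).
\]
Now let $t\to\infty$.
\end{IEEEproof}

For $r\ge0$, define
\[
m_r=\int_0^\infty t^rK(0,t)\,dt,\qquad m_r^*=\int_0^\infty t^rK(-t,0)\,dt,
\]
so that $m_r=\Ew[Y^{r+1}]/(r+1)$. We say that \emph{condition H$_r$ holds} if both quantities are a.s.\ finite. The condition is the same for $K$ and $K^*$.

\begin{lemma}\label{lem:reverse}
If $m_r$ or $m_r^*$ is finite with positive probability, then H$_r$ holds.
\end{lemma}
\begin{IEEEproof}
Suppose that $\PP(m_r\le d)>0$, and let $B=\{x:m_r(\theta_x\omega)\le d\}$. By stationarity,
\[
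\E\int_0^\infty t^{r-1}\int_{-2t}^{-t}1_B(x)K(x,x+t)\,dx\,dt\le d.
\]
For $-2t\le x\le-t$ we have $K(x,x+t)\ge K(-2t,0)$. By the ergodic theorem, the Lebesgue measure of $B\cap[-2t,-t]$ is a.s.\ asymptotic to $t\,\PP(m_r\le d)$. Hence $m_r^*<\infty$ a.s. The same implication holds with $K$ and $K^*$ interchanged, and the two together prove the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:nec}
If $\lb>0$, then H$_0$ holds.
\end{lemma}
\begin{IEEEproof}
We use the counting argument known as Pliss's lemma. Put $u_k=\mu((k-1,k])\le1/\kappa$ and
\[
s_j=\sum_{k=1}^j(u_k-\lb/2).
\]
Call $j\ge1$ a record if $s_j\ge s_i$ for all $0\le i<j$. The running maximum of $(s_j)$ grows only at records, and by at most $1/\kappa$ at each. There are therefore at least $\kappa s_n$ records up to $n$. By \eqref{capdef}, $\E[s_n]\ge\lb n/2-1$.

At a record $j$, all sums $\sum_{k=i}^j(u_k-\lb/2)$ are nonnegative. Since $K(k-1,j)$ is nondecreasing in $k$, summation by parts and \eqref{lastexit} give
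\[
\frac{\lb}{2}\sum_{k=1}^jK(k-1,j)\le\sum_{k=1}^ju_kK(k-1,j)\le1.
\]
By stationarity it follows that
\[
\sum_{j=1}^n\PP\Big(\sum_{k=1}^jK(-k,0)\le2/\lb\Big)\ge\kappa(\lb n/2-1).
\]
The terms on the left decrease in $j$, so their limit is at least $\kappa\lb/2$. Thus $m_0^*<\infty$ with positive probability, and Lemma~\ref{lem:reverse} applies.
\end{IEEEproof}

For the converse, the difficulty is that $m_r$ need not be integrable. We handle this by discarding a small fraction of the time axis, chosen as a function of $\omega$. On the remainder, the obstruction caused by slow drivers has finite unconditional moments.

\begin{lemma}\label{lem:suff}
(a) Almost surely, $\limsup_{t\to\infty}S(0,t)/t\le\lb$.

(b) Suppose that H$_r$ holds for some $r\ge0$. Then $\lb>0$. For every $b>1/\lb$, the index $n_b=\sup\{n\ge0:X_n\ge bn\}$ is a.s.\ finite. If $r>0$, then $\Ew[n_b^r]<\infty$ a.s.
\end{lemma}
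\begin{IEEEproof}
\emph{Step 1: blocks.} Fix an integer $L\ge1$. Block $a$ is the interval $[aL,(a+1)L)$, and $C_a$ is the number of epochs in it. Let $\mathcal F_a$ be generated by $\omega$ and the epochs up to and including the first one in $[aL,\infty]$. The variables
\[
D_a=C_a-\E[C_a\mid\mathcal F_a]
\]
are martingale differences. By the geometric bound, each of their $\Pw$-moments is bounded uniformly in $a$ and $\omega$. Burkholder's inequality gives $\Ew|\sum_{a<n}D_a|^p=O(n^{p/2})$ for every $p\ge2$. Hence, for every $\varepsilon>0$,
\begin{equation}\label{mart}
\Pw\Big(\Big|\sum_{a<n}D_a\Big|>\varepsilon n\Big)=O(n^{-p/2}).
\end{equation}
Here and below, sums over $a<n$ start at $0$. We also have $\E[C_a\mid\mathcal F_a]\le N(aL,(a+1)L)$. The Borel--Cantelli lemma and the ergodic theorem now give $\limsup S(0,t)/t\le\E[N(0,L)]/L$. Letting $L\to\infty$ proves (a).

\emph{Step 2: independent bounds on the jumps.} Attach to each cell $[i,i+1)$ its own sequence of independent uniform variables. Let the successive epochs in the cell use these variables, in order, to produce the next epoch. Every step uses a new variable, so the law of $(X_n)$ is unchanged.

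Let $V_i$ be the first variable of cell $i$ that is smaller than $\kappa$. It is uniform on $(0,\kappa)$. If it is used, the next epoch lies beyond the cell, by K3. So every variable used in the cell is at least $V_i$, and every jump from the cell ends no later than $\hat X_i=\Phi_{V_i}(i+1)$. Given $\omega$, the $\hat X_i$ are independent, and
\begin{equation}\label{reach}
\Pw(\hat X_i>y)\le K(i+1,y)/\kappa.
\end{equation}

\emph{Step 3: late blocks.} Fix $\eta\in(0,1/4]$. For an integer $\ell\ge1$, put
\[
\gamma_a=\frac1\kappa\sum_{i=-\infty}^{aL-1}(aL-i)^rK(i+1,aL+\ell).
\]
The law of $\gamma_a$ depends on neither $a$ nor $L$. By stationarity it is dominated by the law of $\kappa^{-1}\sum_{k\ge\ell}k^rK(-k,0)$. Under H$_r$ we can therefore choose $\ell$ with $\PP(\gamma_0>\eta)\le\eta$. Take $L\ge\ell+2$.

Call block $a$ \emph{good} if $\gamma_a\le\eta$. Call it \emph{late} if there is no epoch in $[aL,aL+\ell]$. Define
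\[
Z_i=\#\{\text{good }a:\ i<aL<\hat X_i-\ell\},
\]
and let $W_a$ be the sum of the $Z_i$ over the cells of block $a$. A late block is reached by a jump from an earlier cell that ends after $aL+\ell$. Consequently,
\begin{equation}\label{late}
\#\{a<n\text{ late}\}\le\#\{a<n\text{ not good}\}+\sum_{a<n}W_a.
\end{equation}
The $k$-th block counted by $Z_i$ satisfies $aL-i\ge k$. By \eqref{reach} and stationarity,
\[
\sum_{i=0}^{L-1}\E\Big[\sum_{k=1}^{Z_i}k^r\Big]\le\E[\gamma_01_{\{\gamma_0\le\eta\}}]\le\eta.
\]
Thus $\E[W_0]\le\eta$ and $\E[W_0^{r+1}]<\infty$. The $W_a$ are independent given $\omega$. Unconditionally they are stationary and ergodic, because the product of $\theta_L$ with a Bernoulli shift is ergodic.

By \eqref{late}, the late blocks have upper density at most $2\eta\le1/2$. Every other block contains an epoch, so (a) gives $\lb\ge1/(2L)>0$.

\emph{Step 4: the lower bound.} Put
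\[
f_a=N(aL+\ell,(a+1)L-1)\le L/\kappa.
\]
If block $a$ is not late, which is an event in $\mathcal F_a$, then $\E[C_a\mid\mathcal F_a]\ge f_a$. By \eqref{capdef}, $\E[f_a]\ge\lb(L-\ell-1)$. Consider the events
\[
\mathcal E_n=\Big\{\sum_{a<n}D_a<-n\Big\}\cup\Big\{\sum_{a<n}W_a>3\eta n\Big\}.
\]
Almost surely only finitely many of them occur. Apply the ergodic theorem to the $f_a$ and to the indicators of good blocks, both of which depend on $\omega$ only. For $n\ge n_0(\omega)$ and outside $\mathcal E_n$, we obtain
\[
\sum_{a<n}C_a\ge n\big(\lb(L-\ell-1)-2-5\eta L/\kappa\big).
\]
Given $b>1/\lb$, choose $b'$ and $b''$ with $1/\lb<b''<b'<b$. Take $\eta$ small and then $L$ large, so that the right-hand side is at least $nL/b''$. If $X_k\ge b'k$, the first $\lfloor b'k/L\rfloor$ blocks contain at most $k$ epochs. Hence, for $k\ge k_0(\omega)$,
\begin{equation}\label{incl}
\{X_k\ge b'k\}\subset\mathcal E_{\lfloor b'k/L\rfloor}.
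\end{equation}
In particular $n_b<\infty$ a.s.

\emph{Step 5: moments.} Let $r>0$. We claim the following estimate of Baum--Katz type:
\begin{equation}\label{bk}
\sum_nn^{r-1}\Pw(\mathcal E_n)<\infty\quad\text{a.s.}
\end{equation}
By \eqref{mart}, only the sum of the $W_a$ needs attention. We truncate its terms at $\zeta n$, for a constant $\zeta>0$. The contribution of the truncation is a.s.\ finite, since
\[
\E\sum_nn^{r-1}\sum_{a<n}\Pw(W_a>\zeta n)=\sum_nn^r\PP(W_0>\zeta n)
\]
is finite.

For the truncated terms we use Bennett's inequality \cite{bennett} in the following form. If independent variables take values in $[0,y]$ and their second moments sum to at most $v$, then their sum exceeds its mean by $x$ with probability at most $(ev/(xy))^{x/y}$.

Put $s=\min(2,r+1)>1$. By the ergodic theorem, a.s.\ $\sum_{a<n}\Ew[W_a]\le2\eta n$ for large $n$, and $\sum_{a<n}\Ew[W_a^s]=O(n)$. We may thus take $x=\eta n$, $y=\zeta n$ and $v=O(n^{3-s})$. The resulting bound is $O(n^{-(s-1)\eta/\zeta})$, and a sufficiently small $\zeta$ proves \eqref{bk}.

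Finally, $X_k\ge b'k$ holds for all $k$ between $n_b$ and $n_bb/b'$. So $n_b^r$ is at most a constant times $\sum_{k\ge1}k^{r-1}1_{\{X_k\ge b'k\}}$. This sum has a finite $\Pw$-mean by \eqref{incl} and \eqref{bk}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:reverse}--\ref{lem:suff} give (ii) and the convergence of $S(0,t)/t$. They also apply to $K^*$, so $X_n^*/n\to1/\lb$ a.s., with $1/0=\infty$. The rest of (i) follows from \eqref{queue}.

For (iii), suppose first that H$_r$ holds. Take $1/\lb<b<1/\lambda$, and let $n_b^*$ be the index of Lemma~\ref{lem:suff} for $K^*$. Then $X_n^*\le b(n+n_b^*+1)$ for all $n$. The supremum in \eqref{queue} is therefore at most
\[
\sup_{t\ge0}\big(A(t)-t/b\big)+n_b^*+2.
\]
The first term has an exponentially bounded tail, so $\Ew[Q^r]<\infty$ a.s.

Conversely, monotonicity gives $X_k^*\ge\max_{n\le k}(-\Psi_n(0))$. This is a maximum of independent variables with tail function $K(-t,0)$. Put $c=3/\lambda$. For large $k$ we have $\PP(A(ck)\ge2k)\ge1/2$, and \eqref{queue} yields
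\begin{align*}
\Pw(Q>k)&\ge\tfrac12\big(1-(1-K(-ck,0))^k\big)\\
&\ge\tfrac14\min\{1,kK(-ck,0)\}.
\end{align*}
If $\Ew[Q^r]<\infty$, the minimum is eventually its second entry, and $\sum_kk^rK(-ck,0)<\infty$. Then $m_r^*<\infty$. By Lemma~\ref{lem:reverse}, both quantities in (iii) are a.s.\ infinite when H$_r$ fails.
\end{IEEEproof}

\section{Impact of the arrival pattern on capacity}\label{sect:capacity}
Without impatience, a saturated road of type B$_1$ or B$_2$ forgets its past whenever a major car goes by. Its capacity then depends only on the distribution of $G$. Under B$_3$ a cautious driver stays at the stop line from one gap to the next, and the order of the gaps matters. This section is devoted to B$_3$.

\head{The exact capacity:} Assume rule O$_2$ and no impatience. The \emph{slots} of gap $j$ are the times
\[
t_j+k\Delta,\qquad 0\le k<\lfloor G_j/\Delta\rfloor,
\]
and the \emph{size} of such a slot is $G_j-k\Delta$. List all slots chronologically. Let $R_i$ be the size of slot $i$, and put $p_i=\bar F(R_i)$, where $\bar F(t)=\PP(T>t)$.

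If a saturated road starts at a slot, then all crossings start at slots. A driver who rejects a slot would also reject the later slots of the same gap, as these are smaller. So at each slot $i$, the first driver in line crosses if and only if his critical headway is at most $R_i$.

Let $I$ be a finite run of consecutive slots. Let $S_I$ be the number of crossings in $I$ when saturation starts, with a new driver, at its first slot. Define
\[
\Gamma_I(z)=\sum_{k\ge0}\Pw(S_I\ge k)z^k,\qquad N_I=\Gamma_I(1).
\]
Thus $\Gamma_\emptyset=1$ and $N_I=1+\Ew[S_I]$. By monotonicity, $N_I$ does not decrease when $I$ is extended at either end. For an infinite run we define $N_I$ as the increasing limit.

For a slot $i$, let $I_i^-$ be the maximal run immediately before $i$ whose sizes are at most $R_i$. Let $I_i^+$ be the maximal run immediately after $i$ whose sizes are less than $R_i$. Write $N_i^\pm=N_{I_i^\pm}$.

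\begin{theorem}\label{thm:exact}
Consider B$_3$ without impatience, with a constant follow-up time $\Delta\le T$.
\begin{enumerate}
\item[(i)] For any sequence of gaps, let $I=(I',i,I'')$ be a finite run of slots in which $i$ has maximal size. Then
\begin{equation}\label{rec}
\Gamma_I=\Gamma_{I'}+\Gamma_{I''}-(1-z+p_iz)\,\Gamma_{I'}\Gamma_{I''}.
\end{equation}
In particular,
\begin{equation}\label{recN}
N_I=N_{I'}+N_{I''}-p_iN_{I'}N_{I''}.
\end{equation}
\item[(ii)] Let the major stream be stationary and ergodic, with slot rate $\nu=q\,\E\lfloor G/\Delta\rfloor>0$. Then
\begin{equation}\label{exact}
\lb=\nu\big(1-\E^0[\,p_0N_0^-N_0^+]\big).
\end{equation}
Here $\E^0$ is the Palm expectation at a typical slot, numbered $0$, and the product is zero when $p_0=0$.
\end{enumerate}
\end{theorem}

If $\nu=0$, nobody ever crosses and $\lb=0$.

\begin{IEEEproof}
(i) Let $T^{(1)},T^{(2)},\dots$ be the headways of the successive drivers, and write $S'=S_{I'}$. A driver who rejects slot $i$ rejects every slot of $I$. Therefore
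\[
\{S'=k,\ i\text{ unused}\}=\{S'\ge k,\ T^{(k+1)}>R_i\}.
\]
The event $\{S'\ge k\}$ involves only the first $k$ drivers. So the displayed event has probability $p_i\Pw(S'\ge k)$, and on it $S_I=k$.

The event $\{S'=k,\ i\text{ used}\}$ involves only the first $k+1$ drivers. On it $S_I=k+1+S''$, where $S''$ is an independent copy of $S_{I''}$. Since $\Gamma_I=\Ew[1+z+\dots+z^{S_I}]$, we get
\[
\Gamma_I=\Gamma_{I'}+\big(\Ew[z^{S'+1}]-p_iz\Gamma_{I'}\big)\Gamma_{I''}.
\]
Substituting $\Ew[z^{S'+1}]=1-(1-z)\Gamma_{I'}$ gives \eqref{rec}.

(ii) Apply \eqref{recN} repeatedly, always splitting at the last slot of maximal size. When slot $i$ is the splitting point, the two parts are $I_i^-\cap I$ and $I_i^+\cap I$. Induction on the number of slots gives
\begin{equation}\label{unroll}
N_I=1+\sum_{i\in I}\big(1-p_iN_{I_i^-\cap I}N_{I_i^+\cap I}\big).
\end{equation}
Let $I(t)$ be the run of slots in $[0,t]$, and let $\sigma$ be the first slot in $[0,\infty)$. For $t\ge\sigma$ we have $N_{I(t)}=N(\sigma,t+\Delta)$, whence
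\[
0\le N(0,t+\Delta)-N_{I(t)}\le N(0,\sigma).
\]
Both counts are at most $2+t/\Delta$. Dominated convergence therefore gives $\lb=\lim\E[N_{I(t)}]/t$. By \eqref{unroll} and Campbell's formula,
\[
\frac{\E[N_{I(t)}]-1}{t}=\nu-\nu\int_0^1\E^0\big[p_0N^-_{ut}N^+_{(1-u)t}\big]\,du.
\]
In this display $N^\pm_s$ denotes the value of $N$ for the part of $I_0^\pm$ within time $s$ of slot $0$. For $0<u<1$, the product increases to $p_0N_{I_0^-}N_{I_0^+}$ as $t\to\infty$. Monotone convergence gives \eqref{exact}.
\end{IEEEproof}

The successive splits form the Cartesian tree of the slot sizes \cite{vuillemin}, which can be built in linear time \cite{gbt}. For a measured record of $n$ slots, the exact mean number of crossings thus takes $O(n)$ arithmetic operations and $n$ evaluations of $\bar F$. Note also that \eqref{rec} is symmetric in $I'$ and $I''$, although the two parts play different roles in the dynamics. Exchanging the two subtrees of any node leaves the whole distribution of $S_I$ unchanged.

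\head{A criterion in terms of the longest gaps:} For B$_3$, the conditions of Theorem~\ref{thm:main} take an explicit form. Put
\[
M_n=\max(G_1,\dots,G_n),\qquad\pi(t)=\PP(G\ge t).
\]

\begin{corollary}\label{cor:series}
Consider B$_3$ without impatience, under either occupation rule, with a stationary ergodic major stream. For $r\ge0$, condition H$_r$ holds if and only if
\begin{equation}\label{series}
\sum_{n\ge1}n^r\bar F(M_n)<\infty\quad\text{a.s.}
\end{equation}
In particular, $\lb>0$ if and only if $\sum_n\bar F(M_n)<\infty$ a.s. The condition
\begin{equation}\label{marginal}
\E\big[\pi(T)^{-(r+1)}\big]<\infty
\end{equation}
is always necessary for \eqref{series}. It is sufficient if the gaps are independent.
\end{corollary}
\begin{IEEEproof}
Let $J$ be the number of failed attempts of a lone driver arriving at time $0$. Then $t_J\le Y\le t_{J+1}$, and $t_n/n\to1/q$ a.s. So H$_r$ is equivalent to $\Ew[J^{r+1}]<\infty$ a.s. This step is also valid with impatience.

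Without impatience, $\Pw(J>n)=\bar F(\max(t_1,M_n))$. By ergodicity, $M_n$ increases to the essential supremum of $G$, which is a.s.\ at least $G_0>t_1$. This gives the equivalence with \eqref{series}.

We now work under the Palm distribution of the gaps. If \eqref{series} holds, there is a $d$ such that the event $B$ that the series is at most $d$ has probability $\beta>0$. Since $\PP(B,\,M_n<t)\ge\beta-n\pi(t)$,
\[
d\ge\E\sum_nn^r\big(\beta-n\pi(T)\big)^+.
\]
The terms with $n\le\beta/(2\pi(T))$ give \eqref{marginal}. For independent gaps, the mean of the series is $\E\sum_nn^r(1-\pi(T))^n$, which is finite under \eqref{marginal}.
\end{IEEEproof}

For Poisson traffic, \eqref{marginal} reads $\E[e^{(r+1)qT}]<\infty$. With $T$ exponential of rate $\alpha$, the cases $r=0$ and $r=1$ give the thresholds $q<\alpha$ and $q<\alpha/2$ of \cite{source}. The corollary also shows that if the capacity is zero for independent gaps, then it is zero for every stationary ergodic stream with the same gap distribution.

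\head{Comparison with the harmonic mean:} Let $\lb_1(\bT)$ be the capacity under B$_1$ with the sequence $\bT=(T_1,T_2,\dots)$. For a B$_3$ population, define
\[
\lb_{\rm h}=\frac{1}{\E[1/\lb_1(\bT)]}.
\]
Under O$_1$ and Poisson traffic, the formulas of \cite{source} say that $\lb=\lb_{\rm h}$.

\begin{theorem}\label{thm:two}
Consider B$_3$, with or without impatience, under either occupation rule. For every stationary ergodic major stream,
\[
\lb\le2\lb_{\rm h}.
\]
Under each rule, the constant $2$ is best possible, even for periodic streams and drivers without impatience.
\end{theorem}
\begin{IEEEproof}
We use an energy estimate similar to those for hitting probabilities in \cite{bpp}. Fix $\omega$ and $t$, and write $N=N(0,t)=\mu([0,t])$. Integrating \eqref{lastexit} with respect to $\mu(dy)$ gives
\[
N\ge\iint_{0\le x\le y\le t}K(x,y)\,\mu(dx)\mu(dy).
\]
The kernel $K$ is the average of the B$_1$ kernels $K_\bT$. For fixed $\bT$, the B$_1$ epochs cut $[0,t]$ into $N_\bT=N_\bT(0,t)$ intervals, each containing its left endpoint. By monotonicity, $K_\bT(x,y)=1$ whenever $x\le y$ lie in the same interval. The double integral of $K_\bT$ is thus at least half the sum of the squared $\mu$-masses of these intervals. By the Cauchy--Schwarz inequality, it is at least $N^2/(2N_\bT)$.

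Now average over $\omega$ and $\bT$, using
\[
\E[N^2/N_\bT\mid\bT]\ge(\E[N])^2/\E[N_\bT\mid\bT].
\]
This gives
\[
\frac{2t}{\E[N]}\ge\E\left[\frac{t}{\E[N_\bT\mid\bT]}\right].
\]
The bound follows from Fatou's lemma as $t\to\infty$.

For sharpness, fix $h\ge1$ and lengths $\Delta\le g_0<\dots<g_h<2\Delta$. Define patterns of gaps by $P_0=\emptyset$ and $P_{k+1}=(P_k,g_k,P_k)$. Repeat $(P_h,g_h)$ periodically. Let $T$ take the values $g_1,\dots,g_h$, with $\bar F(g_k)=2^{-k}$ for $0\le k<h$. At most one car fits in a gap, so O$_1$ and O$_2$ give the same capacity.

A fraction $2^{-k}$ of the gaps has length at least $g_k$. Hence $\lb_1(g_k)=q2^{-k}$ and $\lb_{\rm h}=q/(h+1)$. Every driver accepts $g_h$, so the mean number of crossings in a period of $2^h$ gaps is $N_{P_h}$. Thus $\lb=qx_h$, where $x_k=2^{-k}N_{P_k}$. By \eqref{recN},
\[
x_0=1,\qquad x_{k+1}=x_k-x_k^2/2\quad(k<h).
\]
Equivalently, $1/x_{k+1}=1/x_k+1/(2-x_k)$. So $x_h\sim2/h$, and $\lb/\lb_{\rm h}\to2$ as $h\to\infty$.
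\end{IEEEproof}

\section{Numerical results and examples}\label{sect:examples}

\subsection{Example 1: the same gaps in different orders}
Let $\Delta=4$ seconds. Let $T$ be $5$, $6$ or $7$ seconds with probabilities $1/2$, $1/4$ and $1/4$, under B$_3$ without impatience. Gaps of $4$, $5$, $6$ and $7$ seconds occur with frequencies $1/2$, $1/4$, $1/8$ and $1/8$, so that $q\approx738$ veh/h. We compare four orders.
\begin{enumerate}
\item For the periodic pattern $4,5,4,6,4,5,4,7$, recursion \eqref{recN} gives $39/16$ crossings per period of $39$ seconds. The capacity is $225$ veh/h.
\item For the pattern $4,4,4,4,5,5,6,7$, it gives $37/16$ crossings per period, or about $213$ veh/h.
\item With independent gaps, a driver needs four gaps on average. The capacity is $q/4\approx185$ veh/h.
\item If each gap of the second pattern is repeated $m$ times, a period has between $m$ and $m+3$ crossings on average. The capacity tends to $q/8\approx92$ veh/h as $m\to\infty$.
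\end{enumerate}
The flow, the gap distribution and the drivers are the same in all four cases.

\subsection{Example 2: exponential gaps and zero capacity}
Consider B$_3$ without impatience, and let $T$ be unbounded, with an arbitrarily light tail. We construct a stream with exactly exponential gaps and capacity zero.

Put $m(g)=\lceil1/\PP(T\ge g)\rceil$. Draw independent values $\xi$ with density proportional to $e^{-qg}/m(g)$, and let each produce $m(\xi)$ consecutive gaps of length $\xi$. Since $\E[m(\xi)]<\infty$, this sequence has a stationary ergodic version. Its gaps are exponential with rate $q$.

We have $\PP(\xi\ge t)\le Ce^{-qt}/m(t)$ for a constant $C$. For $n=m(t)$, under the Palm distribution,
\[
\PP(M_n\ge t)\le e^{-qt}+n\,\PP(\xi\ge t)\le(1+C)e^{-qt}.
\]
On the complementary event, $n\bar F(M_n)\ge1$. So $n\bar F(M_n)$ does not tend to zero in probability. As $\bar F(M_n)$ is nonincreasing, \eqref{series} fails for $r=0$, and $\lb=0$.

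On the other hand, $\lb_{\rm h}$ is the same as for Poisson traffic, and it is positive if $\E[e^{qT}]<\infty$. Theorem~\ref{thm:two} therefore has no matching lower bound.

\subsection{Example 3: randomly varying flow}
Let the major stream be any stationary ergodic Cox process of rate $q$, that is, a Poisson process given a random intensity measure $\Lambda$. Markov platooning \cite{platoon} is a special case. For B$_3$ without impatience, H$_r$ holds as soon as
\[
\E[e^{(r+1)q'T}]<\infty\quad\text{for some }q'>q.
\]
This sufficient condition involves only the mean flow, however long or intense the peaks are.

To prove it, take $q<q_1<q'$. Cut $(0,ks_k]$ into $k$ intervals of length $s_k=(\log k)/q_1$. Ergodicity gives $\Lambda((0,t])/t\to q$ a.s. By Jensen's inequality, the probability given $\Lambda$ that none of the intervals is empty is at most
\[
\exp\big(-ke^{-\Lambda((0,ks_k])/k}\big)=\exp\big(-k^{1-q/q_1+o(1)}\big).
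\]
These bounds are summable, and $(0,ks_k]$ contains $O(k\log k)$ cars. Hence a.s.\ $M_n\ge(\log n)/q'$ for large $n$, and \eqref{series} follows.

\subsection{Example 4: impatience}
Consider B$_3$ with the geometric impatience used in \cite{source}:
\[
T_k=T_{\min}+\alpha^{k-1}(T_1-T_{\min}),
\]
where $0<\alpha<1$ and $T_1\ge T_{\min}>0$. For every stationary ergodic stream with $\PP(G>T_{\min})>0$, condition H$_r$ is equivalent to
\[
\E\big[(\log^+T_1)^{r+1}\big]<\infty.
\]
Thus the dependence between gaps no longer affects whether the capacity is positive. The polynomial tails that give zero capacity in \cite{source} now give a positive capacity and, below it, finite conditional queue moments of all orders.

To see this, let $J(t)$ be the number of failed attempts of a lone driver with $T_1=t$. Put $n(t)=\log t/\log(1/\alpha)$ and fix $\varepsilon\in(0,1)$. During the first $(1-\varepsilon)n(t)$ attempts his headway is at least of order $t^\varepsilon$. Since $G_n=o(n)$ a.s., all these attempts fail when $t$ is large.

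After $(1+\varepsilon)n(t)$ attempts his headway is $T_{\min}+o(1)$. Gaps exceeding some fixed level above $T_{\min}$ have positive density, so for large $t$ he succeeds by attempt $(1+2\varepsilon)n(t)$. Hence $J(t)\sim n(t)$ a.s. As $J(t)$ is nondecreasing, the first step of the proof of Corollary~\ref{cor:series} gives the equivalence.

\section{Concluding remarks}\label{sect:conclusions}
The M/G/1 conditions for positive capacity and finite queue moments remain valid for any stationary ergodic major stream, once the moments are taken conditionally on that stream. The formula $\lb=1/\E[Y]$ does not. For drivers who keep their own critical headway and have a constant follow-up time, its place is taken by \eqref{exact}.

Three questions are left open. We have not treated the boundary case $\lambda=\lb$. Our moment condition is necessary for finite unconditional moments of $Q$, but sufficiency requires further assumptions on the traffic, as the example after Theorem~\ref{thm:main} shows. Finally, recursion \eqref{rec} relies on two facts: the slots do not depend on the drivers, and a driver who rejects the best slot rejects all others. Driver-dependent occupation times break the first, and impatience breaks the second. Theorems~\ref{thm:main} and~\ref{thm:two} cover rule O$_1$ and impatience, but we have no analogue of \eqref{exact} for them.

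\end{document}
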